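\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Norm-Ratio Blind Deconvolution: Generic Linear Convergence of PENDANTSS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PENDANTSS removes a trend and blindly deconvolves a sparse signal by a trust-region block forward-backward method with a smoothed $\ell_p/\ell_q$ penalty. Its convergence theorem assumes a globally Lipschitz gradient and gives no rate. We drop this assumption and prove that the rate is generically linear. Under polyhedral constraints, for almost all observations and penalty parameters, every run that does not escape to infinity converges linearly. This requires no good initialization, no second-order condition and no perturbation of the objective. Under general convex semi-algebraic constraints, the same holds for every observation and almost all parameters, provided the limit signal determines the kernel. The proof uses derivations, as in Ax's theorem on Schanuel's conjecture, to move the exponent $p$ while the critical signal stays fixed. Three examples show that the provisos cannot be dropped.
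\end{abstract}

\section{Introduction and background}

Peak-like measurements, such as chromatograms, are often modeled as
\begin{equation}
y=\overline{\pi}*\overline{s}+\overline{t}+n\in\R^N, \label{eq:model}
\end{equation}
with sparse \emph{spikes} $\overline s\in\R^N$, a short unknown \emph{kernel} $\overline\pi\in\R^L$, a smooth \emph{trend} $\overline t$ and \emph{noise} $n$. Zheng, Chouzenoux and Duval \cite{ZCD} estimate these components jointly. Their method, PENDANTSS, combines the filtering of BEADS \cite{BEADS} with the norm-ratio penalties SOOT \cite{SOOT} and SPOQ \cite{SPOQ}. Their Theorem~1 asserts convergence to a critical point when the constraints are semi-algebraic and the gradient is Lipschitz on the feasible set. We ask how fast this convergence is. Two lines of work bear on the question.

The first derives rates from the Kurdyka--\L{}ojasiewicz (KL) exponent of the objective \cite{AB,PALM,BCVMFB}, also without global Lipschitz constants \cite{JKM}. The rate is linear when the exponent is $1/2$, and the difficulty is to establish this value. It is known for least squares with several piecewise quadratic penalties \cite{LP}, for the unsmoothed $\ell_1/\ell_2$ ratio under linear constraints \cite{ZYP}, and at global minimizers of some factorization problems \cite{JO}. These results do not cover a bilinear data term with a SPOQ penalty, for which the exponent can exceed $1/2$ (Section~\ref{sec:ex}).

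The second shows that degenerate problems are rare. Drusvyatskiy, Ioffe and Lewis \cite{DIL} prove that adding a generic linear function to a semi-algebraic objective makes all its critical points nondegenerate. This takes one free parameter per unknown, and it changes the problem. Noise in \eqref{eq:model} is no substitute: it supplies $N$ parameters for $N+L$ unknowns, and it does not act along the sets where $\pi*s$ is constant.

We show that three scalar parameters of the penalty supply the missing genericity, in every dimension. After recalling the problem (Section~\ref{sec:pb}), we give (i) what is, to our knowledge, the first linear convergence theorem for PENDANTSS (Section~\ref{sec:algo}) and (ii) examples that delimit it (Section~\ref{sec:ex}). Our use of derivations comes from Ax \cite{Ax}. The principle that generic powers satisfy no unexpected algebraic relations is developed by Bays, Kirby and Wilkie \cite{BKW}.

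\section{Problem formulation}\label{sec:pb}

\subsection{Peak/trend/noise separation}

As in \cite{ZCD}, a high-pass filter $H\in\R^{N\times N}$ eliminates the trend, and one solves
\begin{equation}
\underset{s\in C_1,\ \pi\in C_2}{\text{minimize}}\ \rho(s,\pi)+\lambda\Psi(s),
\qquad \rho(s,\pi)=\tfrac12\|H(y-\pi*s)\|^2. \label{eq:pb}
\end{equation}
Here $\lambda>0$, and $C_1\subset\R^N$ and $C_2\subset\R^L$ are nonempty, closed and convex. The trend estimate is $(\mathrm{Id}-H)(y-\pi*s)$. In our results $H$ is any matrix and $*$ is any bilinear map $\R^L\times\R^N\to\R^N$, so all usual boundary conventions are allowed.

\subsection{SPOQ/SOOT penalties}

Let $p\in\,]0,2[$, $q\ge2$ and $\alpha,\beta,\eta>0$. With $u_n=s_n^2+\alpha^2$, the penalty is
\begin{equation}
\Psi(s)=\frac1p\log W-\log\ell_{q,\eta}(s),\qquad
W=\beta^p+\sum_{n}\big(u_n^{p/2}-\alpha^p\big),\qquad
\ell_{q,\eta}(s)=\Big(\eta^q+\sum_n|s_n|^q\Big)^{1/q}.
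\end{equation}
It is of class $C^2$. We keep the standing condition of \cite{ZCD},
\begin{equation}
q>2,\quad\text{or}\quad q=2\ \text{ and }\ \eta^2\alpha^{p-2}>\beta^p, \label{eq:cond}
\end{equation}
which says that $\nabla^2\Psi(0)$ is positive definite. We write $\vartheta=(p,\alpha,\beta)$.

\section{Optimization algorithm}\label{sec:algo}

\subsection{Problem structure}

Set $z=(s,\pi)$, $C=C_1\times C_2$, $f=\rho+\lambda\Psi$ and $\Omega=f+\iota_C$, where $\iota_C$ is the indicator function. Let $N_C$ and $T_C$ be the normal and tangent cones. Then $\partial\Omega=\nabla f+N_C$, and $z$ is \emph{critical} if $0\in\partial\Omega(z)$.

Products $\odot$, quotients, exponentials and logarithms of vectors are taken entrywise. Define
\[
h=\rho-\lambda\log\ell_{q,\eta},\qquad m_n=\lambda u_n^{p/2-1}/W>0 .
\]
The function $h$ does not depend on $\vartheta$, and
\begin{gather}
\nabla f=\nabla h+(m\odot s,0),\qquad
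\nabla^2f=\nabla^2h+\begin{pmatrix}G&0\\0&0\end{pmatrix}, \label{eq:grad}\\
G=\Diag\Big(m_n+(p-2)\frac{m_ns_n^2}{u_n}\Big)_{1\le n\le N}-\frac p\lambda(m\odot s)(m\odot s)^\top. \label{eq:G}
\end{gather}
For $v=(v_s,v_\pi)$, put $J_zv=H(\pi*v_s+v_\pi*s)$. Then
\begin{equation}
\ip{v}{\nabla^2\rho(z)v}=\|J_zv\|^2+2\ip{H(\pi*s-y)}{H(v_\pi*v_s)}. \label{eq:hessrho}
\end{equation}

\subsection{Trust-region PENDANTSS algorithm}

Let $\Lambda_1(\pi)$ and $\Lambda_2(s)$ be Lipschitz constants of $\nabla_1\rho(\cdot,\pi)$ and $\nabla_2\rho(s,\cdot)$. We choose them so that $\Lambda_1$, $\Lambda_2$ and $1/\Lambda_2$ are bounded on bounded sets. This is a local form of the bounds in Lemma~1 of the supplement to \cite{ZCD}. It holds for the best constants once $\Lambda_2$ is given a positive floor.

Fix $\kappa_1,\kappa_2,\underline\gamma,\overline\gamma>0$ and stepsizes $\gamma_{s,k},\gamma_{\pi,k}\in[\underline\gamma,2-\overline\gamma]$. A \emph{run} is a sequence $z_k=(s_k,\pi_k)\in C$ obtained from any $z_0\in C$ by the two updates below. This is Algorithm~1 of \cite{ZCD} without its stopping test.

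\subsubsection{Signal update}
For a radius $\varrho\ge0$, the metric is
\[
A=\Big(\Lambda_1(\pi_k)+\frac{\lambda(q-1)}{(\eta^q+\varrho^q)^{2/q}}\Big)\mathrm{Id}+\Diag\big(m(s_k)\big).
\]
A trial point is any $s\in C_1$ such that
\begin{equation}
\ip{\nabla_1f(z_k)}{s-s_k}+\gamma_{s,k}^{-1}\|s-s_k\|_A^2\le0,\qquad
\dist\big(-\nabla_1f(z_k),N_{C_1}(s)\big)\le\kappa_1\|s-s_k\|_A, \label{eq:supd}
\end{equation}
where $\|x\|_A^2=\ip{x}{Ax}$. Finitely many decreasing radii are tried, starting from $\|s_k\|_q$ and ending with $0$. The first trial point with $\|s\|_q\ge\varrho$ becomes $s_{k+1}$, and its metric is called $A_k$.\footnote{The first radius is printed as $\|s_k\|_q^q$ in \cite{ZCD,SPOQ}. We take its $q$th root because the analysis in \cite{SPOQ} needs $\|s_k\|_q\ge\varrho$. Our proofs apply to any rule, including the printed one, as long as the radii are bounded for bounded $s_k$ and the accepted steps satisfy \eqref{eq:maj}.} Both $s_k$ and $s_{k+1}$ have $\ell_q$ norm at least $\varrho$, so \cite[Prop.~2(ii)]{SPOQ} and the descent lemma for $\rho$ give
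\begin{equation}
f(s_{k+1},\pi_k)\le f(z_k)+\ip{\nabla_1f(z_k)}{s_{k+1}-s_k}+\tfrac12\|s_{k+1}-s_k\|_{A_k}^2. \label{eq:maj}
\end{equation}

\subsubsection{Kernel update}
With $g_k=\nabla_2f(s_{k+1},\pi_k)$, choose $\pi_{k+1}\in C_2$ such that
\begin{equation}
\begin{gathered}
\ip{g_k}{\pi_{k+1}-\pi_k}+\gamma_{\pi,k}^{-1}\Lambda_2(s_{k+1})\|\pi_{k+1}-\pi_k\|^2\le0,\\
\dist\big(-g_k,N_{C_2}(\pi_{k+1})\big)\le\kappa_2\sqrt{\Lambda_2(s_{k+1})}\,\|\pi_{k+1}-\pi_k\|.
\end{gathered}\label{eq:piupd}
\end{equation}
When the metrics are bounded above, exact projected gradient steps in these metrics satisfy \eqref{eq:supd} and \eqref{eq:piupd} for large enough $\kappa_1,\kappa_2$.

\subsection{Convergence result}

A run \emph{escapes} if $\|z_k\|\to\infty$. It converges \emph{linearly} to $\widehat z=(\widehat s,\widehat\pi)$ if, for some $\omega\in\,]0,1[$,
\[
\|z_k-\widehat z\|=O(\omega^k)\quad\text{and}\quad
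0\le\Omega(z_{k+1})-\Omega(\widehat z)\le\omega^2\big(\Omega(z_k)-\Omega(\widehat z)\big)\ \text{ for large }k.
\]
A signal $s$ is \emph{identifying} if $\pi\mapsto H(\pi*s)$ is injective on the linear span of $C_2-C_2$. A set of parameters is \emph{negligible} if its closure is a finite union of analytic submanifolds of positive codimension. Such a set is nowhere dense and has measure zero.

\begin{theorem}\label{thm}
Let $C_1,C_2$ be semi-algebraic, and fix $H,\lambda,q,\eta$.
\begin{enumerate}
\item[(i)] For all $y$ and $\vartheta$, every run that does not escape has finite length and converges to a critical point $\widehat z$, with $\|z_k-\widehat z\|=O(k^{-\nu})$ for some $\nu>0$.
\item[(ii)] If $C_1$ and $C_2$ are polyhedra, there is a negligible set of pairs $(y,\vartheta)$ outside which every such run converges linearly.
\item[(iii)] For every $y$, there is a negligible set of $\vartheta$ outside which every such run converges linearly, provided $\widehat s$ is zero or identifying.
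\item[(iv)] For every $\vartheta$, there is a negligible set of $y$ outside which every such run converges linearly, provided $J_{\widehat z}v\neq0$ for all nonzero $v\in T_C(\widehat z)$ orthogonal to $\nabla f(\widehat z)$.
\end{enumerate}
The negligible sets do not depend on the initialization, the stepsizes, the radii or the choice of inexact updates.
\end{theorem}

The proof is in the supplementary material. The main results are (ii) and (iii). Part (i) removes the Lipschitz hypothesis of \cite[Thm.~1]{ZCD} by a standard localization, and excluding escape is necessary even under that hypothesis (Section~\ref{sec:escape}). Part (iv) is a transversality statement that covers prescribed exponents such as $p=1$.

The proviso in (iii) is automatic when the kernel is known. It is also automatic when $H$ is invertible and $*$ is an untruncated linear convolution on $C_1$, since a product of nonzero polynomials is nonzero. For the constraints used in the experiments of \cite{ZCD}, no proviso remains.

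\begin{corollary}
Let $C_1=[0,100]^N$, let $C_2$ be the unit simplex, and let $y$ follow \eqref{eq:model} with a noise that has a density. For almost every $(p,\alpha,\beta)$, with probability one, every run converges linearly to a critical point. The test $\|s_{k+1}-s_k\|\le\varepsilon$ is then met after $O(\log(1/\varepsilon))$ iterations, with a constant depending on the run.
\end{corollary}
\begin{proof}
No run escapes, as $C$ is compact. Apply Theorem~\ref{thm}(ii) and Fubini's theorem.
\end{proof}

The idea of the proof can be read in \eqref{eq:grad} and \eqref{eq:G}. If the weights $m$ are frozen, the gradient no longer involves $p$. The Hessian still does, and up to a rank-one term it increases with $p$. A degeneracy should therefore not persist. No actual change of parameters need freeze $m$, but we construct a derivation that does so on the support of $s$.

\section{Examples}\label{sec:ex}

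All three examples use exact projected steps, unit stepsizes and $\Lambda_1=1$.

\subsection{Runs can escape}\label{sec:escape}

Take $N=2$, $L=1$, $H=\mathrm{Id}-\frac12\one\one^\top$, $y=0$, $C_1=\{(t,t):t\ge0\}$, $C_2=\{1\}$ and $\beta^p>2\alpha^p$. On $C$ we have $\nabla\rho=0$, so $\nabla f$ is Lipschitz there by \cite[Prop.~2(i)]{SPOQ}. The function $\psi(t)=\Psi(t,t)$ satisfies
\[
\psi'(t)=-\tfrac12(\beta^p-2\alpha^p)\,t^{-p-1}+o(t^{-p-1})\qquad(t\to\infty).
\]
For large $t_0$, the iterates $s_k=(t_k,t_k)$ obey $t_{k+1}=t_k-c_k\psi'(t_k)>t_k$. If they were bounded, $c_k$ would be bounded away from $0$ and their limit would be a zero of $\psi'$. Hence $t_k\to\infty$. Thus \cite[Thm.~1]{ZCD} must be read with a boundedness assumption, which the experiments there satisfy.

\subsection{Exceptional parameters exist}

Take $N=L=1$, $H=1$, $C_2=\{1\}$ and any penalty parameters. The function $\Psi$ is even, bounded, nonconstant and analytic on $]0,\infty[$. So some $s^*>0$ has $\Psi''(s^*)<0$ and $\Psi'''(s^*)\ne0$. Set $\lambda=-1/\Psi''(s^*)$, $y=s^*+\lambda\Psi'(s^*)$ and $C_1=[0,2s^*]$. Then
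\[
\nabla_1f(s,1)\sim\tfrac\lambda2\Psi'''(s^*)(s-s^*)^2\qquad(s\to s^*).
\]
Start near $s^*$, on the side where $f$ is larger. The error $e_k=|s_k-s^*|$ obeys $e_{k+1}=e_k-c_ke_k^2$, with $c_k$ between two positive constants. It is therefore of exact order $1/k$.

\subsection{Curved constraints require a proviso}

Take $N=L=3$, $H=\mathrm{Id}$, $\Lambda_2=1$ and $C_1=\{(1,0,0)\}$. Centered convolution with zero padding maps the kernel $(x_1,x_2,x_3)$ to $(x_2,x_3,0)$. Let $C_2=\{x: x_1^4\le x_2\le1,\ x_3=0\}$ and $y_1<0$. From $\pi_0=(1,1,0)$, the iterates are $\pi_k=(t_k,t_k^4,0)$ with
\[
t_k=t_{k+1}+4t_{k+1}^3(t_{k+1}^4-y_1).
\]
So $t_k$ is of exact order $k^{-1/2}$, for all $\vartheta$ and an open set of observations. Polyhedrality cannot be dropped from (ii), nor the provisos from (iii) and (iv).

\section{Conclusion and perspectives}

With its usual constraints, PENDANTSS converges linearly from every starting point, for almost all data and penalty parameters. The theorem concerns critical points, which need not be minimizers, and it gives no explicit contraction factor. We leave open whether (ii) holds for a prescribed exponent, such as $p=1$ or $p=3/4$, when only the other parameters are generic. For a prescribed exponent, parts (i) and (iv) apply.

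\newpage
\section{Supplementary material: proof of Theorem \ref{thm}}

We use three standard facts.
\begin{enumerate}
\item[(F1)] A semi-algebraic set has a finite Whitney stratification into semi-algebraic analytic manifolds. A given linear map can be required to have constant rank on each stratum \cite{DM96,BCR}.
\item[(F2)] The structure $\R_{\mathrm{an},\exp}$ is o-minimal, with definable choice and analytic cell decomposition \cite{DM96,DM94}. In particular, a definable set with empty interior is negligible, and a definable map on an open set is analytic on a dense open subset.
\item[(F3)] The structure $\R_{\mathrm{an}}^{\R}$, generated by restricted analytic functions and real powers, is o-minimal and polynomially bounded \cite{Mil}. Lower semicontinuous functions definable in it satisfy the KL inequality with a definable desingularizing function \cite{BDLS}, which can therefore be taken to be a power.
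\end{enumerate}

\subsection{Descent properties and rates}

The first two lemmas localize the arguments of \cite{ZCD,AB,PALM}. Consider a run that does not escape. It has a cluster point $\widehat z\in C$. Put $\Delta_k=\Omega(z_k)-\Omega(\widehat z)$ and $d_k=\|z_{k+1}-z_k\|$.

\begin{lemma}\label{lem:descent}
We have $\Delta_k\downarrow0$, and $\widehat z$ is critical. There are $c_1,c_2>0$ such that, whenever $\|z_k-\widehat z\|\le1$,
\begin{equation}
\Delta_k-\Delta_{k+1}\ge c_1d_k^2,\qquad \dist(0,\partial\Omega(z_{k+1}))\le c_2d_k. \label{eq:H}
\end{equation}
\end{lemma}
\begin{proof}
Let $c_0=(2-\overline\gamma)^{-1}-\frac12>0$. Combining \eqref{eq:supd}--\eqref{eq:piupd} with the descent lemma in $\pi$ gives, for all $k$,
\[
\Delta_k-\Delta_{k+1}\ge c_0\big(\|s_{k+1}-s_k\|_{A_k}^2+\Lambda_2(s_{k+1})\|\pi_{k+1}-\pi_k\|^2\big).
\]
As $f$ is continuous, $\Delta_k\downarrow0$, and the right side is at most $\Delta_0$.

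Consider the indices with $\|z_k-\widehat z\|\le1$. For these, the eigenvalues of $A_k$ lie between two positive constants, so $s_{k+1}$ is uniformly bounded. Then $\Lambda_2(s_{k+1})$ lies between two positive constants, so $\pi_{k+1}$ is uniformly bounded. The first inequality in \eqref{eq:H} follows. The second follows from the distance conditions in \eqref{eq:supd} and \eqref{eq:piupd}, because $\nabla f$ is Lipschitz on bounded sets. Finally, apply \eqref{eq:H} along a subsequence tending to $\widehat z$. The graph of $N_C$ is closed, so $\widehat z$ is critical.
\end{proof}

We say that $\Omega$ has \emph{exponent} $\tau\in[\frac12,1[$ at $\widehat z$ if there are $c_3>0$ and $\epsilon\in\,]0,1]$ such that
\begin{equation}
\big(\Omega(z)-\Omega(\widehat z)\big)^\tau\le c_3\dist(0,\partial\Omega(z))
\quad\text{for all $z\in C$ with $\|z-\widehat z\|\le\epsilon$ and $\Omega(z)\ge\Omega(\widehat z)$.} \label{eq:KL}
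\end{equation}

\begin{lemma}\label{lem:rate}
Under \eqref{eq:KL}, the run has finite length and converges to $\widehat z$. The convergence is linear if $\tau=\frac12$. Otherwise $\|z_k-\widehat z\|=O(k^{-(1-\tau)/(2\tau-1)})$.
\end{lemma}
\begin{proof}
Suppose that $z_{k-1}$ and $z_k$ are within $\epsilon$ of $\widehat z$. By \eqref{eq:H}, \eqref{eq:KL} and concavity, $d_k^2\le c_4d_{k-1}(\Delta_k^{1-\tau}-\Delta_{k+1}^{1-\tau})$ for a constant $c_4$. Hence
\[
2d_k\le d_{k-1}+c_4(\Delta_k^{1-\tau}-\Delta_{k+1}^{1-\tau}).
\]
If $z_j,\dots,z_K$ are all within $\epsilon$ of $\widehat z$, summing and using $c_1d_j^2\le\Delta_j\le\Delta_0$ gives
\[
\sum_{k=j}^Kd_k\le2d_j+c_4\Delta_j^{1-\tau}\le c_5\Delta_j^{1-\tau}.
\]
Choose $j$ with $\|z_j-\widehat z\|+c_5\Delta_j^{1-\tau}<\epsilon$. By induction, all later iterates stay within $\epsilon$ of $\widehat z$. So the length is finite, and $\|z_k-\widehat z\|\le c_5\Delta_k^{1-\tau}$ for $k\ge j$.

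For these $k$, \eqref{eq:H} and \eqref{eq:KL} give $\Delta_{k+1}^{2\tau}\le c_6(\Delta_k-\Delta_{k+1})$. If $\tau=\frac12$, take $\omega^2=c_6/(1+c_6)$. If $\tau>\frac12$ and no $\Delta_k$ vanishes, then $\Delta_{k+1}^{1-2\tau}-\Delta_k^{1-2\tau}$ is bounded below by a positive constant, as one sees by separating the cases $\Delta_{k+1}\ge\Delta_k/2$ and $\Delta_{k+1}<\Delta_k/2$. Thus $\Delta_k=O(k^{-1/(2\tau-1)})$.
\end{proof}

\subsection{The graph of the normal cone}

Let $\Gamma=\{(z,r):z\in C,\ r\in N_C(z)\}$, and fix a Whitney stratification of this semi-algebraic set. Its tangent cone $T_\Gamma(x)$ consists of all limits of $(x_j-x)/t_j$ with $x_j\in\Gamma$ and $t_j\downarrow0$. The next lemma collects familiar consequences of convexity.

\begin{lemma}\label{lem:graph}
Let $x=(z,r)$ lie in the stratum $X$ of $\Gamma$, and let $(v,\sigma)\in T_\Gamma(x)$.
\begin{enumerate}
\item[(a)] We have $v\in T_C(z)$, $\ip rv=0$ and $\ip\sigma v\ge0$.
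\item[(b)] If $(v',\sigma')$ is tangent to $X$ at $x$, then $\ip\sigma{v'}=\ip{\sigma'}v$.
\item[(c)] Every $C^1$ curve $(v(t),\sigma(t))$ in $T_\Gamma(x)$, defined on an open interval, satisfies $\ip{\dot\sigma}v=\ip\sigma{\dot v}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Pass to the limit in $\ip r{z_j-z}\le0\le\ip{r_j}{z_j-z}$ after dividing by $t_j$, and in $\ip{r_j-r}{z_j-z}\ge0$ after dividing by $t_j^2$.

(b) Along a smooth curve in $\Gamma$, the function $t\mapsto\ip{r(0)}{z(t)}$ is maximal at $0$. So the form $\ip r{dz}$ vanishes on each stratum, and so does its exterior derivative $\sum_i dr_i\wedge dz_i$. Take the points $x_j$ that define $(v,\sigma)$ in a single stratum, with tangent spaces converging to a subspace $T$. By Whitney's conditions, $T$ contains $(v,\sigma)$ and the tangent space of $X$ at $x$. The form $\sum_i dr_i\wedge dz_i$ vanishes on $T$, which proves the claim.

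(c) For $w\in T_\Gamma(x)$, the semi-algebraic function $\dist(x+tw,\Gamma)/t$ has a limit as $t\downarrow0$, and this limit is $0$. Given finitely many $(v_i,\sigma_i)\in T_\Gamma(x)$, we thus have points $(z+tv_i,r+t\sigma_i)+o(t)$ in $\Gamma$. Apply the cyclic monotonicity of $N_C$ to them. The terms in $r$ telescope, and division by $t^2$ shows that $T_\Gamma(x)$ is cyclically monotone.

By \cite[Thm.~24.8]{Roc}, $T_\Gamma(x)$ then lies in the graph of $\partial\varphi$ for a closed proper convex function $\varphi$, which we normalize by $\varphi(0)=0$. As $T_\Gamma(x)$ is a cone, integration along rays gives $\varphi(v)=\frac12\ip\sigma v$ on it. Therefore $\frac12\ip{\sigma(t)}{v(t)}-\ip{\sigma(t_0)}{v(t)}$ is minimal at $t=t_0$. Its derivative vanishes there, which is (c).
\end{proof}

\subsection{Derivations}

Let $U$ be a nonempty connected open subset of a Euclidean space, with coordinates $t_j$. Let $F$ be the fraction field of the ring of real analytic functions on $U$. An identity in $F$ can be checked on any nonempty open subset of $U$.

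A \emph{derivation} is an $\R$-linear map $\delta:F\to F$ satisfying the Leibniz rule. No continuity is required. Derivations form an $F$-vector space that contains the partial derivatives $\partial_j$ and is closed under commutators. They obey the chain rule for rational functions, but need not obey it for the exponential. For a real subspace $E\subset\R^d$, write $E_F$ for its $F$-span in $F^d$. Acting entrywise, every derivation maps $E_F$ into itself.

\begin{lemma}\label{lem:tangent}
Let $X$ be a semi-algebraic analytic manifold and let $\phi:U\to X$ be analytic. There is a nonempty open set $U'\subset U$ such that, for every derivation $\delta$, the vector $\delta\phi$ is tangent to $X$ at $\phi$ at each point of $U'$ where its denominators do not vanish.
\end{lemma}
\begin{proof}
Any semi-algebraic set $X$ is a finite union of manifolds $Y=\{x\in O:Q(x)=0\}$, with $O$ open and $Q$ a polynomial map that is a submersion on $O$. Indeed, let $V$ be the Zariski closure of $X$. Finitely many such manifolds cover the interior of $X$ relative to the top-dimensional nonsingular locus of $V$ \cite[Sec.~3.3]{BCR}. The rest of $X$ has smaller dimension, and we use induction.

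The sets $\phi^{-1}(Y)$ are locally closed and cover $U$, so one of them contains a nonempty open set $U'$. Then $Q(\phi)=0$ in $F$. Hence $Q'(\phi)\delta\phi=0$, and on $U'$ the vector $\delta\phi$ is tangent to $Y\subset X$.
\end{proof}

The next lemma is a form of the central step in Ax's proof \cite{Ax}. We include the argument for completeness.

\begin{lemma}\label{lem:ax}
Let $g:U\to\R^d$ be analytic, and let $Dg$ be one of its partial derivatives of order at least one. There is a derivation $\delta$ with $\delta t_j=0$ for all $j$ and
\[
\Xi(\delta):=\frac{\delta(\exp g)}{\exp g}-\delta g=Dg.
\]
\end{lemma}
\begin{proof}
The map $\Xi$ is $F$-linear. Direct computation gives $\Xi(\partial_j)=0$ and $\Xi([\partial_j,\delta])=\partial_j\Xi(\delta)$. So the range of $\Xi$ is stable under each $\partial_j$. Take its basis in reduced row echelon form. A partial derivative of a basis vector lies in the range and vanishes at all pivots, so it is zero. The range is therefore $V_F$ for a real subspace $V\subset\R^d$.

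Let $c\in V^\perp$ and $\psi=\ip cg$. For every derivation,
\begin{equation}
\delta\psi=\sum_ic_i\,\frac{\delta(\exp g_i)}{\exp g_i}. \label{eq:log}
\end{equation}
Suppose that $\psi$ is not constant. It is then transcendental over $\R$. Extend it to a transcendence basis $\{\psi\}\cup\mathcal B$ of $F$ over $\R$, and take the derivation with $\delta\psi=1$ that vanishes on $\mathcal B$. By Puiseux's theorem, $F$ embeds over $\R(\mathcal B,\psi)$ in the field of Puiseux series in $1/\psi$ with coefficients in the algebraic closure of $\R(\mathcal B)$. Derivations extend uniquely to algebraic extensions in characteristic zero, so $\delta$ becomes $d/d\psi$. But the logarithmic derivative of a nonzero Puiseux series in $1/\psi$ contains only negative powers of $\psi$. This contradicts \eqref{eq:log}, whose left side is $1$.

Thus $\psi$ is constant, and $\ip c{Dg}=0$ for all $c\in V^\perp$. Hence $Dg=\Xi(\delta)$ for some $\delta$. Replace $\delta$ by $\delta-\sum_j(\delta t_j)\partial_j$.
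\end{proof}

\subsection{Moving the exponent with frozen weights}

From now on, $U$ is an open connected set of values of $(y,\vartheta)$, or of $\vartheta$ with $y$ fixed. In place of $\vartheta$ we use the analytic coordinates
\[
p,\qquad a=\alpha^2,\qquad b=\beta^p-N\alpha^p.
\]
With $w_n=u_n^{p/2}$, we have $u_n=s_n^2+a$, $W=b+\sum_nw_n$ and $m_n=\lambda w_n/(Wu_n)$.

\begin{lemma}\label{lem:key}
Let $z=(s,\pi):U\to C$ be an analytic family of critical points, and put $r=-\nabla f(z)$. Assume that $(z,r)$ stays in one stratum of $\Gamma$, and that each $s_n$ vanishes either everywhere or nowhere. Let $Z=\{n:s_n\equiv0\}$, with indicator vector $\one_Z$. Then some derivation satisfies
\begin{equation}
\delta p=1,\quad\delta a=0,\quad\delta y=0,\quad\delta s=0,\quad\delta(|s_n|^q)=0\ \text{ for all }n,\quad\delta m=m\odot\one_Z. \label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
Let $l=\log u$. Let $E^0\subset\R^N$ be the span of the values of $l$ on $U$, and let $E=E^0+\R\one$. Call a derivation \emph{admissible} if
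\[
\delta y=0,\qquad\frac{\delta(|s_n|^q)}{|s_n|^q}=q\frac{\delta s_n}{s_n}\quad(n\notin Z),\qquad
\frac{\delta u}u\in E_F,\qquad\frac{\delta w}w\in E_F.
\]
Admissible derivations form an $F$-space $\mathcal A$, which contains $\partial_p,\partial_a,\partial_b$. Since $\one\in E$, they also satisfy $\delta m/m\in E_F$. Put
\[
\mathcal A_0=\{\delta\in\mathcal A:\delta p=\delta a=0\},\qquad
\mathcal L=\{(\delta u/u,\delta m/m):\delta\in\mathcal A_0\}\subset E_F\times E_F.
\]

\emph{Step 1: $\dim_F\mathcal L\ge\dim E$.}
Let $D$ be a monomial in the $\partial_j$, possibly of order zero, and let $i$ be its degree in $\partial_p$. Apply Lemma~\ref{lem:ax} to
\[
g=\big(l,\ \tfrac p2l,\ (\log|s_n|)_{n\notin Z},\ (q\log|s_n|)_{n\notin Z}\big)
\]
and to its derivative $\partial_pDg$. The resulting $\delta$ kills all coordinates. The last two blocks of $g$ give the rule for $|s_n|^q$, and the first two give
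\[
\frac{\delta u}u=\delta l+\partial_pDl,\qquad
\frac{\delta w}w=\frac p2\,\frac{\delta u}u+\frac{i+1}2Dl.
\]
So $\delta\in\mathcal A_0$. By analyticity, the vectors $Dl$ evaluated at any one point span $E^0$. Hence they span $E^0_F$ over $F$. It follows that $e(\delta)=\delta w/w-\frac p2\delta u/u$ takes every value in $E^0_F$ on $\mathcal A_0$. Now the formula for $m$ gives
\[
\frac{\delta m}m+\Big(1-\frac p2\Big)\frac{\delta u}u+\frac p{2W}\Big\langle w,\frac{\delta u}u\Big\rangle\one
=e(\delta)-\frac{\ip w{e(\delta)}+\delta b}W\,\one.
\]
For $\delta=\partial_b$, the right side is $-\one/W$. So it takes every value in $E_F$ on $\mathcal A_0$. The left side is an $F$-linear function of $(\delta u/u,\delta m/m)$, and the dimension bound follows.

\emph{Step 2: $\mathcal L$ is Lagrangian.}
Put $(x\,|\,x')=\sum_nm_nu_nx_nx'_n$, and let $P$ be the projection onto $E_F$ that is orthogonal for this form. If the columns of $B$ are a real basis of $E$, then
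\begin{equation}
P(\one/u)=B\big(B^\top\Diag(m\odot u)B\big)^{-1}B^\top m. \label{eq:P}
\end{equation}
The inverted matrix is positive definite at each point of $U$. Therefore
\[
\mathcal S\big((\xi,\zeta),(\xi',\zeta')\big)=(\zeta\,|\,\xi')-(\zeta'\,|\,\xi)
\]
is a nondegenerate alternating form on $E_F\times E_F$. For $\delta\in\mathcal A$, define
\[
\Phi(\delta)=\big(\delta u/u-(\delta a)P(\one/u),\ \delta m/m\big),
\]
so that $\Phi(\mathcal A_0)=\mathcal L$.

Along the family, the entries of $\nabla h$ and $\nabla^2h$ are real rational functions of $y$, $z$ and $(|s_n|^q)_{n\notin Z}$. Also $\delta s_n=0$ for $n\in Z$. So admissibility gives the chain rule $\delta(\nabla h(z))=\nabla^2h(z)\delta z$, and \eqref{eq:grad} yields
\[
\delta r=-\nabla^2h(z)\delta z-(m\odot\delta s+s\odot\delta m,\ 0).
\]
Let $\delta,\delta'\in\mathcal A$. Lemmas~\ref{lem:tangent} and~\ref{lem:graph}(b) give $\ip{\delta r}{\delta'z}=\ip{\delta'r}{\delta z}$. After canceling the symmetric terms, we find that
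\[
2\sum_ns_n\,\delta m_n\,\delta's_n=\sum_n\delta m_n(\delta'u_n-\delta'a)
=\Big(\frac{\delta m}m\,\Big|\,\frac{\delta'u}u-(\delta'a)P(\one/u)\Big)
\]
is symmetric in $\delta$ and $\delta'$. The last equality uses $\delta m/m\in E_F$. Thus $\mathcal S$ vanishes on $\Phi(\mathcal A)$, whose dimension is then at most $\dim E$. By Step~1,
\begin{equation}
\Phi(\mathcal A)=\mathcal L=\mathcal L^{\perp}, \label{eq:lag}
\end{equation}
where the complement is taken for $\mathcal S$.

Subtract from each of $\partial_p$ and $\partial_a$ an element of $\mathcal A_0$ with the same image under $\Phi$. We obtain $\delta_1,\delta_2\in\mathcal A$ with
\begin{gather*}
\delta_1p=1,\qquad\delta_1a=0,\qquad\delta_1u=0,\qquad\delta_1m=0,\\
\delta_2a=1,\qquad\delta_2m=0,\qquad\delta_2u=R(u,m):=u\odot P(\one/u).
\end{gather*}
If $Z$ is empty, $\delta_1$ satisfies \eqref{eq:key}. Assume from now on that $Z$ contains an index $n_0$.

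\emph{Step 3: $\one_Z\in E$.}
We follow a curve in $\exp E$ with prescribed moments, as in Birch's theorem on log-linear models \cite{Birch}. By \eqref{eq:P}, $R$ is a rational map without poles at positive arguments. Evaluate $u,m,s,a$ at one point of $U$. Let $x:[0,t^*[\,\to\,]0,\infty[^N$ be the maximal solution of
\[
\dot x=-R(x,m),\qquad x(0)=u.
\]
It is analytic. On rational functions of $(u,m)$ without poles at positive arguments, $\delta_2$ acts as the vector field $\sum_nR_n\,\partial/\partial u_n$. So the $j$th derivative of $x_{n_0}$ at $0$ is the value of $(-\delta_2)^ju_{n_0}=(-\delta_2)^ja$. This is $-1$ for $j=1$ and $0$ for $j\ge2$. Hence $x_{n_0}(t)=a-t$, and $t^*\le a$.

Since $\dot x/x\in E$, we have $\log x(t)\in E$. By \eqref{eq:P}, $B^\top(m\odot\dot x)=-B^\top m$. Integrating gives
\begin{equation}
\sum_ne_nm_nx_n(t)=\sum_ne_nm_n(s_n^2+a-t)\qquad\text{for all }e\in E. \label{eq:moment}
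\end{equation}
The choice $e=\one$ shows that $x$ is bounded above. As $t^*$ is finite and the solution is maximal, $\|\log x(t_j)\|\to\infty$ along some sequence $t_j\uparrow t^*$. Along a subsequence, $-\log x(t_j)/\|\log x(t_j)\|$ tends to a unit vector $e\in E$. Its entries are nonnegative, and $x_n(t_j)\to0$ whenever $e_n>0$. So \eqref{eq:moment} gives
\[
\sum_ne_nm_n(s_n^2+a-t^*)=0.
\]
All terms are nonnegative, so $e$ vanishes outside $Z$. Every vector of $E$ is constant on $Z$, because $u_n=a$ there. Hence $e$ is a positive multiple of $\one_Z$.

\emph{Step 4: conclusion.}
If $\delta\in\mathcal A_0$ and $n\in Z$, then $\delta u_n=\delta a=0$. So $(0,\one_Z)\in\mathcal L^\perp$. By \eqref{eq:lag}, $(0,\one_Z)=\Phi(\delta_3)$ for some $\delta_3\in\mathcal A_0$. Take $\delta=\delta_1+\delta_3$. From $\delta u=0$ and $\delta a=0$ we get $\delta s=0$, and admissibility gives $\delta(|s_n|^q)=0$. This proves \eqref{eq:key}.
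\end{proof}

\subsection{Generic nondegeneracy}

A \emph{null direction} at a critical point $z$ is a vector $v$ such that
\[
(v,-\nabla^2f(z)v)\in T_\Gamma(z,-\nabla f(z)).
\]
If $C$ is an affine space with direction $V$, then $T_\Gamma=V\times V^\perp$. In that case the null directions form the kernel of the Hessian of $f|_C$.

\begin{proposition}\label{prop}
The following sets are negligible.
\begin{enumerate}
\item[(a)] For affine $C_1,C_2$: the set of $(y,\vartheta)$ for which some critical point has a null direction with $v_s\ne0$.
\item[(b)] For fixed $y$: the set of $\vartheta$ for which some critical point with identifying signal has a null direction $v\ne0$.
\item[(c)] For fixed $\vartheta$: the set of $y$ for which some critical point $z$ has a null direction with $J_zv\ne0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each set is definable in $\R_{\mathrm{an},\exp}$. Suppose that one of them has nonempty interior. By (F1), stratify the semi-algebraic set
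\[
\mathcal T=\{(z,r,v,\sigma):(z,r)\in\Gamma,\ (v,\sigma)\in T_\Gamma(z,r)\}
\]
so that the projection onto $(z,r)$ has constant rank on each stratum. By (F2), we can choose the offending pair $(z,v)$ definably and analytically on a connected open set $U$ of parameters. Put
\[
r=-\nabla f(z),\qquad\sigma=-\nabla^2f(z)v.
\]
After shrinking $U$, each $s_n$ has constant sign (possibly zero), so $r$ and $\sigma$ are analytic. We may also assume that $(z,r)$ stays in one stratum of $\Gamma$, and $(z,r,v,\sigma)$ in one stratum of $\mathcal T$.

\emph{Step 1: ordinary derivatives.}
For a coordinate $t$ on $U$, we have $\partial_tr=-\nabla^2f(z)\partial_tz-(\partial_t\nabla f)(z)$, where the last derivative is taken at fixed $z$. Lemma~\ref{lem:graph}(b) gives $\ip\sigma{\partial_tz}=\ip{\partial_tr}v$, that is,
\[
\ip{(\partial_t\nabla f)(z)}v=0.
\]
In cases (a) and (c), taking $t=y_1,\dots,y_N$ gives $H^\top J_zv=0$. As $J_zv$ lies in the range of $H$,
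\begin{equation}
J_zv=0. \label{eq:Jv}
\end{equation}
This is a contradiction in case (c). In cases (a) and (b), taking $t=b$ gives
\begin{equation}
\ip{m\odot s}{v_s}=0. \label{eq:msv}
\end{equation}

\emph{Step 2: the derivation.}
In cases (a) and (b), take $\delta$ from Lemma~\ref{lem:key}. It kills $y$, $s$, $m\odot s$, and the gradient and Hessian of $\log\ell_{q,\eta}$ at $s$. So $\delta z=(0,\delta\pi)$ and $\delta r=-\nabla^2\rho(z)\delta z$. By Lemma~\ref{lem:tangent}, Lemma~\ref{lem:graph}(a) and \eqref{eq:hessrho}, on some nonempty open set we have $\delta z\in T_C(z)$ and
\[
0\le\ip{\delta r}{\delta z}=-\|J_z\delta z\|^2.
\]
Hence $J_z\delta z=H(\delta\pi*s)=0$. We claim that
\begin{equation}
\ip v{\delta(\nabla^2\rho(z))v}=0\qquad\text{and}\qquad\ip{\delta\sigma}v=\ip\sigma{\delta v}. \label{eq:claim}
\end{equation}

Consider case (a). Differentiating the polynomial identity \eqref{eq:hessrho} in $z$, in the direction $\delta z$, gives
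\[
\ip v{\delta(\nabla^2\rho(z))v}=2\ip{J_zv}{H(\delta\pi*v_s)}+2\ip{J_z\delta z}{H(v_\pi*v_s)}.
\]
Both terms vanish, the first by \eqref{eq:Jv}. Moreover $v,\delta v\in V_F$ and $\sigma,\delta\sigma\in(V^\perp)_F$, where $V$ is the direction of $C$. So both sides of the second identity are zero.

Consider case (b). The signal is identifying and $\delta\pi$ takes values in the span of $C_2-C_2$, so $\delta\pi=0$. Hence $\delta z=0$ and $\delta r=0$, and the first identity holds. By Lemma~\ref{lem:tangent}, $(0,0,\delta v,\delta\sigma)$ is tangent to the stratum of $\mathcal T$ on some nonempty open set. By constant rank, it is the velocity of a curve in $\mathcal T$ along which $(z,r)$ is fixed. Lemma~\ref{lem:graph}(c) gives the second identity.

\emph{Step 3: positivity.}
Apply $\delta$ to $\sigma=-\nabla^2f(z)v$ and pair with $v$. Using \eqref{eq:grad}, \eqref{eq:G}, \eqref{eq:key} and \eqref{eq:claim}, we get
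\[
0=\ip{v_s}{(\delta G)v_s}
=\sum_{n\notin Z}\frac{m_ns_n^2}{u_n}v_{s,n}^2+\sum_{n\in Z}m_nv_{s,n}^2-\frac1\lambda\ip{m\odot s}{v_s}^2.
\]
The last term vanishes by \eqref{eq:msv}, and all other coefficients are positive. So $v_s=0$, a contradiction in case (a). In case (b), Lemma~\ref{lem:graph}(a) now gives $v\in T_C(z)$ and $0\le\ip\sigma v=-\|H(v_\pi*s)\|^2$. Since $s$ is identifying, $v_\pi=0$. Thus $v=0$, again a contradiction.

Each set therefore has empty interior, and is negligible by (F2).
\end{proof}

\subsection{End of the proof}

\emph{Part (i).} On a closed ball, the arguments of the logarithms in $\Psi$ stay in a compact subset of $]0,\infty[$. So the restriction of $\Omega$ to such a ball is definable in $\R^{\R}_{\mathrm{an}}$. By (F3), \eqref{eq:KL} holds for some $\tau$, and Lemmas~\ref{lem:descent} and~\ref{lem:rate} give (i). For the other parts, it remains to prove \eqref{eq:KL} with $\tau=\frac12$ at the limit $\widehat z$.

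\emph{Part (ii).} The polyhedron $C$ has finitely many faces. The affine hull $M$ of a nonempty face is a product of two affine spaces. Apply Proposition~\ref{prop}(a) with each $M$ in place of $C$, and take $(y,\vartheta)$ outside the union of the resulting sets. We show that, if $\widehat z\in M$, then
\begin{equation}
|f(z)-f(\widehat z)|\le c\,\|\nabla(f|_M)(z)\|^2\qquad\text{for $z\in M$ near $\widehat z$.} \label{eq:face}
\end{equation}
This is clear if $\nabla(f|_M)(\widehat z)\ne0$. Otherwise, let $K$ be the kernel of the Hessian of $f|_M$ at $\widehat z$. Every $v\in K$ has $v_s=0$, and then $H(v_\pi*\widehat s)=0$ by \eqref{eq:hessrho}. So the signal and the residual $H(\pi*s-y)$ are constant on $\widehat z+K$. On this set, $f$ is thus constant and $\nabla f$ is affine. By the definition of $K$, the gradient $\nabla(f|_M)$ vanishes on all of $\widehat z+K$.

Let $\bar z$ be the orthogonal projection of $z\in M$ onto $\widehat z+K$. Since $f$ is $C^2$, as $z\to\widehat z$ we have
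\[
\nabla(f|_M)(z)=\nabla^2(f|_M)(\widehat z)(z-\bar z)+o(\|z-\bar z\|),\qquad
f(z)-f(\widehat z)=O(\|z-\bar z\|^2).
\]
The Hessian is injective on the orthogonal complement of $K$, so \eqref{eq:face} follows.

Every $z\in C$ close to $\widehat z$ lies in the relative interior of a face that contains $\widehat z$. If $M$ is the affine hull of that face, then $N_C(z)$ is orthogonal to $M$. Hence $\dist(0,\partial\Omega(z))\ge\|\nabla(f|_M)(z)\|$, and \eqref{eq:face} gives exponent $\frac12$.

\emph{Parts (iii) and (iv).} Take the parameters outside the set of Proposition~\ref{prop}(b) or (c), respectively. Suppose first that $\widehat s$ is identifying in (iii), or that the proviso of (iv) holds. Then $\widehat z$ has no nonzero null direction; for (iv), this uses Lemma~\ref{lem:graph}(a). It follows that
\begin{equation}
\|z-\widehat z\|\le c\,\dist(0,\partial\Omega(z))\qquad\text{for $z\in C$ near $\widehat z$.} \label{eq:eb}
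\end{equation}
Otherwise there would be $z_j\to\widehat z$ and $r_j\in N_C(z_j)$ with $z_j\ne\widehat z$ and $\nabla f(z_j)+r_j=o(\|z_j-\widehat z\|)$. Any cluster point of $(z_j-\widehat z)/\|z_j-\widehat z\|$ would then be a unit null direction.

For $z\in C$ near $\widehat z$ and $r\in N_C(z)$, we have $\ip r{z-\widehat z}\ge0$. Taylor's formula thus gives
\[
f(z)-f(\widehat z)\le\ip{\nabla f(z)+r}{z-\widehat z}+c'\|z-\widehat z\|^2.
\]
Together with \eqref{eq:eb}, this gives exponent $\frac12$.

Finally, let $\widehat s=0$. By \eqref{eq:cond} and the convexity of $\rho(\cdot,\pi)$, there are $\mu>0$ and a ball around $0$ on which $f(\cdot,\pi)$ is $\mu$-strongly convex for every $\pi$. Moreover $f(0,\pi)=f(\widehat z)$ for every $\pi$. For $z\in C$ with $s$ in this ball and $r_1\in N_{C_1}(s)$, we have $\ip{r_1}s\ge0$, and so
\[
f(z)-f(\widehat z)\le\ip{\nabla_1f(z)+r_1}s-\frac\mu2\|s\|^2\le\frac1{2\mu}\|\nabla_1f(z)+r_1\|^2.
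\]
The exponent is again $\frac12$. In each case Lemma~\ref{lem:rate} gives linear convergence. The excluded sets were defined from $\Omega$ alone, so they do not depend on the run. \hfill$\square$

\end{document}
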